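# Lower Bounds for the Residuals of Nondegenerate Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three limits are established on improvements of Mangasarian's error bound for monotone linear complementarity problems with a nondegenerate solution. The residuals considered are Borel functions of $x$, $q$, $Mx+q$ and $k$ further, adaptively chosen products with $M$ or $M^T$.

At feasible points Mangasarian's constant can be taken to be $C(M)/\sigma$, where $\sigma$ is the margin of nondegeneracy. Suppose that a residual achieves $C(M)/\omega(\sigma)$ on all nondegenerate symmetric monotone problems, with $\omega$ concave and nondecreasing. Then for almost every symmetric positive definite problem whose solution has at least $k+2$ positive components, the residual is at least of order $\omega(\text{distance})$ along a feasible sequence converging to the solution. Both this order and the number $k+2$ are sharp. For linear programs the same lower bound holds with $4k+6$ in place of $k+2$.

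Second, for $n\ge2$, every function of $x$ and $Mx+q$ alone that is a global error bound for all nondegenerate monotone problems is, on some such problem, at least of the order of the squared distance along a sequence of increasingly distant points. Mangasarian's residual never exceeds this order. Third, if a global bound must also survive small rescalings of the rows of $M$, and $k\le n-2$, then on some problem the residual is unbounded at bounded distance from the solution set. With $n-1$ products this can be avoided.

**Key Words:** Linear complementarity, error bounds, nondegeneracy, matrix-vector complexity

**Abbreviated Title:** Lower Bounds for LCP Residuals

## 1. Introduction

For an $n\times n$ real matrix $M$ and $q\in R^n$, the linear complementarity problem [2] asks for an $x$ such that

$$w:=Mx+q\ge0,\qquad x\ge0,\qquad xw=0. \tag{1.1}$$

Let $X$ be the set defined by the two inequalities, $\bar X$ the solution set, and $\operatorname{dist}(x)$ the distance from $x$ to $\bar X$. The problem and the matrix are called monotone if $M$ is positive semidefinite, symmetric or not. A feasible monotone problem is solvable [2]. The problem is nondegenerate if some solution satisfies $x+w>0$.

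For nondegenerate monotone problems, Mangasarian [8, Theorem 2.6] proved that

$$\operatorname{dist}(x)\le\mu(M,q)\,s(x),\qquad s(x):=\|(-w,\,-x,\,xw)_+\|. \tag{1.2}$$

This removes the square root that is needed in the degenerate case [10]. Three features of (1.2) invite improvement:

- The constant depends on $q$, unlike Hoffman's constant for linear inequalities [5].
- The residual can grow quadratically with the distance.
- The hypothesis on $M$ can be destroyed by rescaling the rows of $(M,q)$, although this changes neither $X$ nor $\bar X$.

Other residuals were studied in [6, 7, 9]. Mangasarian and Ren [9] compared several of them and proposed $s+r$, where $r(x):=\|\min(x,w)\|$, as a candidate for a best one. For P-matrices, $r$ is equivalent to the distance with constants independent of $q$ [12]. For monotone matrices the solutions need not be Lipschitz in $q$ [11], which rules out such constants for $r$. These results concern particular formulas. Our purpose is to give lower bounds for all residuals that use a given amount of information about the problem.

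The principal result (Theorem 2.6) concerns the constant. At feasible points it can be taken of order $1/\sigma$, where $\sigma$ is the margin of nondegeneracy (Proposition 2.2). If a residual using $k$ extra matrix-vector products has a constant of smaller order on the nondegenerate symmetric monotone problems, it must overestimate the distance by a corresponding amount. This happens near the solution of almost every symmetric positive definite problem whose solution has at least $k+2$ positive components. The number $k+2$ is exact (Proposition 2.9), and there is an analogue for linear programs (Theorem 2.7). Theorem 2.10 shows that the quadratic growth of $s$ cannot be avoided by any function of $(x,w)$, including the candidate of [9]. Theorem 2.12 shows that once small row scalings are allowed, exactly $n-1$ extra products are needed for a global error bound that stays bounded whenever the distance does.

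The product bounds rest on the difficulty of detecting singularity from matrix-vector products. Lower bounds for rank testing are due to Sun, Woodruff, Yang and Zhang [13]. Lemma 2.3 is a variant of the Wishart argument of Braverman, Hazan, Simchowitz and Woodworth [1]. See [3] for a recent use of this method for linear equations. The additional issue here is that the constant of an error bound may depend on the matrix in an arbitrary way, so an unbounded overestimate has to be produced on one fixed problem. Our results do not apply to residuals that have free access to the entries of $M$.

The notation is as follows. The scalar product is $xy$, and $\|\cdot\|$ is the $\infty$-norm or the matrix norm it induces. Distances are measured in this norm. The operations $\min$ and $(\cdot)_+$ act componentwise, $e$ is a vector of ones, and $e_i$ is a coordinate vector. For an index set $B$, the complement is $N$, and $x_B$, $M_{BN}$ are the corresponding subvector and submatrix. We write $\bar w=M\bar x+q$, and similarly for other accents. We put $a:=1+\|M\|$ and $\beta:=\|x\|+\|q\|$. The dimension $n$ is fixed, and "almost every" refers to Lebesgue measure.

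## 2. Results

We first specify the residuals to be compared.

**2.1 Definition** A **$k$-product residual** is a function $\rho(M,q,x)\ge0$ computed as follows. A procedure receives $x$, $q$ and $w$, requests $k$ products of the form $Mv$ or $M^Tv$ one after another, and returns a value. Each request and the returned value are Borel functions of the information received so far.

A residual is **valid** on a class of solvable problems if each problem in the class has a constant $C$ such that $\operatorname{dist}(x)\le C\rho(M,q,x)$ for all $x\in R^n$.

Thus $r$, $s$ and $s+s^{1/2}$ are $0$-product residuals. Continuity is not required. To describe how a constant depends on $q$, we use the **margin**

$$\sigma=\sigma(M,q):=\min\Big\{1,\ \sup_{\hat x\in\bar X}\ \min_i(\hat x_i+\hat w_i)\Big\},$$

which is positive exactly for nondegenerate problems. A **gauge** is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. Examples are $1$, $t^{1/2}$ and $t$. Every gauge satisfies

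$$\omega(ct)\ge c\,\omega(t)\qquad(0\le c\le1,\ t\ge0). \tag{2.1}$$

We say that $\rho$ **has gauge $\omega$** on a class $\mathcal M$ of monotone matrices if each $M\in\mathcal M$ has a constant $C(M)$ such that

$$\operatorname{dist}(x)\le\frac{C(M)}{\omega(\sigma)}\,\rho(M,q,x)\quad\text{whenever (1.1) is nondegenerate and }x\in X. \tag{2.2}$$

The next proposition supplies the benchmark. It is the argument of [8] with the margin made explicit, as is customary in the analysis of interior point methods [4].

**2.2 Proposition** (Dependence of the constant on the margin) Each $M$ has a constant $C(M)$ such that

$$\operatorname{dist}(x)\le C(M)\beta \tag{2.3}$$

for all $x$ whenever (1.1) is solvable. If the problem is monotone and nondegenerate, then also

$$\operatorname{dist}(x)\le C(M)\,xw/\sigma\qquad(x\in X). \tag{2.4}$$

Consequently, for each gauge $\omega$, the $0$-product residual $\rho_\omega:=(1+\beta)\,\omega((xw)_+)$ has gauge $\omega$ on the monotone matrices. For each solvable problem, $\rho_\omega=O(\omega(\operatorname{dist}(x)))$ on bounded sets.

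**Proof** The set $\bar X$ is the union over $B$ of the polyhedra

$$\{x\mid x\ge0,\ w\ge0,\ x_N=0,\ w_B=0\}. \tag{2.5}$$

By Hoffman's theorem [5], the distance to a nonempty one is at most a constant, independent of $q$, times the largest violation of its constraints. This gives (2.3).

Let $\hat x$ be a nondegenerate solution with support $B$. For $x\in X$, monotonicity gives

$$xw\ge x\hat w+\hat xw\ge\min_i(\hat x_i+\hat w_i)\,\|(x_N,w_B)\|.$$

Applying Hoffman's theorem to (2.5) and taking the supremum over $\hat x$ yields (2.4).

If $xw\le\sigma$, then $\omega(\sigma)\,xw/\sigma\le\omega(xw)$ by (2.1), and (2.2) for $\rho_\omega$ follows from (2.4). If $xw>\sigma$, it follows from (2.3). Finally, $xw$ is locally Lipschitz and vanishes on $\bar X$, so (2.1) gives the last assertion. ∎

Two lemmas are needed for the lower bounds. Let $W(m,\nu)$ be the law of $G=\Gamma\Gamma^T$, where $\Gamma$ is an $m\times\nu$ matrix of independent standard normal variables. The law $W(m,m)$ has a positive density on the symmetric positive definite matrices. Under $W(m,m-1)$ the matrix is singular.

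A **test** receives a random seed independent of $G$, requests at most $m-1$ products $Gv$, and then accepts or rejects. All its choices are Borel functions of the information it has received.

**2.3 Lemma** (Singularity cannot be detected reliably) Let $m\ge2$ and $\eta>0$. There is an $\eta'>0$, depending only on $m$ and $\eta$, with the following property. A test that accepts with probability at most $\eta'$ under one of the laws $W(m,m)$ and $W(m,m-1)$ accepts with probability at most $\eta$ under the other.

**Proof** Let $\nu\in\{m-1,m\}$. We may assume that exactly $m-1$ products are requested. Choose an orthogonal matrix $O$, as a Borel function of the seed, so that the first requested vector is a multiple of $Oe_1$. Then $O^TGO$ has law $W(m,\nu)$ and is independent of the seed. We may therefore take the first request to be $e_1$.

Multiplying $\Gamma$ on the right by an orthogonal matrix that sends its first row to $(\sqrt\chi,0,\dots,0)$ gives Bartlett's decomposition

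$$G=\begin{bmatrix}\chi&\sqrt\chi\,\xi^T\\ \sqrt\chi\,\xi&\xi\xi^T+G'\end{bmatrix}.$$

Here $\chi$ is chi-squared with $\nu$ degrees of freedom, $\xi$ is standard normal in $R^{m-1}$, and $G'$ has law $W(m-1,\nu-1)$. These three and the seed are independent. The first answer is a function of $(\chi,\xi)$, and each later answer can be computed from $(\chi,\xi)$ and one product with $G'$.

Add $(\chi,\xi)$ to the seed and repeat. After $m-1$ steps the decision is expressed as a Borel function, the same for both values of $\nu$, of the original seed and independent variables $\chi_i,\xi_i$, $1\le i\le m-1$. Only the laws of the $\chi_i$ depend on $\nu$: the variable $\chi_i$ has $\nu-i+1\ge1$ degrees of freedom.

The acceptance probabilities are therefore the integrals of one function with values in $[0,1]$ against two fixed probability measures on $(0,\infty)^{m-1}$. Both measures have positive densities, so each is absolutely continuous with respect to the other. The assertion follows. ∎

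Call $q$ **generic** for $M$ if $K^{-1}q$ has no zero component for each nonsingular $n\times n$ submatrix $K$ of $[I\ \ {-M}]$. The other vectors $q$ form a finite union of hyperplanes through the origin.

**2.4 Lemma** (The margin along a line) If $q$ is generic, then every solution is nondegenerate and its support $B$ has $M_{BB}$ nonsingular. If $q^0+q^1$ is generic, there is a $c\in(0,1]$ such that $\sigma(M,q^0+\delta q^1)\ge c\delta$ for all sufficiently small $\delta>0$ for which the problem is solvable.

**Proof** A solution expresses $q=w-Mx$ as a positive combination of at most $n$ columns of $[I\ \ {-M}]$. If these did not span $R^n$, a maximal independent subset could be extended to a matrix $K$ for which $K^{-1}q$ has a zero component. So there are exactly $n$ of them and they are independent. This proves the first assertion, and shows that the positive components of $(w,x)$ form one of the vectors $K^{-1}q$.

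The components of the vectors $K^{-1}(q^0+\delta q^1)$ are finitely many affine functions of $\delta$, none identically zero. For some $c\in(0,1]$, all have absolute value at least $c\delta$ for small $\delta>0$. This gives the second assertion. ∎

The conclusion we seek at a solution $\bar x$ is

$$\limsup_{x\to\bar x,\ x\in X\setminus\bar X}\ \frac{\rho(M,q,x)}{\omega(\operatorname{dist}(x))}>0. \tag{2.6}$$

It will be obtained along the following sequences. Let $B$ be nonempty and $M_{BB}$ nonsingular. For positive vectors $y,p\in R^B$ and $z\in R^N$, put

$$\bar x:=(y,0),\qquad \bar q:=(0,z)-M\bar x,\qquad x^j:=\big(y+j^{-1}M_{BB}^{-1}p,\ 0\big). \tag{2.7}$$

Then $\bar x$ is a nondegenerate solution for $(M,\bar q)$, and

$$Mx^j+\bar q=\big(j^{-1}p,\ z+j^{-1}M_{NB}M_{BB}^{-1}p\big). \tag{2.8}$$

Hence $x^j\in X\setminus\bar X$ for large $j$, and $\operatorname{dist}(x^j)=O(1/j)$. Let $\mathcal E_B$ be the Borel set of those $(M,y,z,p)$ for which $\rho(M,\bar q,x^j)/\omega(1/j)\to0$. By (2.1), the conclusion (2.6) holds for $(M,\bar q)$ whenever $(M,y,z,p)\notin\mathcal E_B$.

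**2.5 Proposition** (Transfer from singular to nonsingular matrices) Let the $k$-product residual $\rho$ have gauge $\omega$ on $\mathcal M$. For symmetric $m\times m$ matrices $G$, let

$$M(G):=M_0+\sum_{i=1}^{l}P_iGQ_i,$$

where $M_0,P_i,Q_i$ are fixed and $1\le l(k+1)\le m-1$. Suppose that, for every positive semidefinite $G$, the matrix $M(G)$ belongs to $\mathcal M$, and $M(G)_{BB}$ is singular if and only if $G$ is. Then $(M(G),y,z,p)\notin\mathcal E_B$ for almost every $(G,y,z,p)$ with $G$ positive definite and $y,z,p>0$.

**Proof** Let the components of $y,z,p$ be independent standard exponential variables, independent of $G$. Write $M=M(G)$ and define

$$x:=(y,0),\qquad q_\delta:=(\delta p,z)-Mx,\qquad Y_j(G,y,z,p):=\frac{\rho(M,q_{1/j},x)}{\omega(1/j)}.$$

A product with $M$ or $M^T$ costs $l$ products with $G$. So $Y_j$ can be computed from the seed $(y,z,p)$ with $l(k+1)$ products, and accepting when $Y_j<c$ is a test.

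*The singular case.* Let $G$ have law $W(m,m-1)$. The point $x$ is feasible for $(M,q_\delta)$, so this monotone problem is solvable for all $\delta>0$. Given $G$ and $y$, the vector $(p,z)$ has a density. Hence, almost surely, $q_1$ is generic and $p$ is not in the range of $M_{BB}$. Fix such an outcome.

Let $\theta$ be the least component of $(y,z)$. We claim that for each problem $(M,q_\delta)$,

$$\operatorname{dist}(x)\ge\theta/a.$$

A solution $x'$ with $\|x'-x\|<\theta/a$ would have $x'_B>0$ and $w'_N>0$, and so $w'_B=0$ and $x'_N=0$. This would give $\delta p=M_{BB}(y-x'_B)$, which is impossible.

By Lemma 2.4, $\sigma(M,q_\delta)\ge c_0\delta$ for small $\delta$, with $c_0\in(0,1]$. Now (2.1) and (2.2) give

$$\liminf_jY_j\ge\frac{c_0\theta}{a\,C(M)}>0.$$

Thus $\liminf_jY_j>0$ almost surely. No measurability of $C(M)$ is needed for this.

Let $\eta>0$ and take $\eta'$ from Lemma 2.3. There is a nonrandom $c>0$ such that $\Pr(Y_j<c)\le\eta'$ for all large $j$.

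*The nonsingular case.* Let $G$ have law $W(m,m)$. Lemma 2.3 gives $\Pr(Y_j<c)\le\eta$ for all large $j$. In this statement the problem varies with $j$, and it remains to pass to the fixed problem (2.7).

Put $Y'_j:=\rho(M,\bar q,x^j)/\omega(1/j)$. By (2.7) and (2.8),

$$Y'_j=Y_j\big(G,\ y+j^{-1}M_{BB}^{-1}p,\ z+j^{-1}M_{NB}M_{BB}^{-1}p,\ p\big).$$

Given $(G,p)$, the vector $(y,z)$ has been translated by a vector that tends to zero. It has a density, and translation is continuous in $L^1$. Dominated convergence therefore gives

$$\Pr(Y'_j<c)-\Pr(Y_j<c)\to0.$$

By Fatou's lemma,

$$\Pr(Y'_j\to0)\le\liminf_j\Pr(Y'_j<c)\le\eta.$$

Since $\eta$ is arbitrary, this probability is zero. The law of $(G,y,z,p)$ has a positive density, so the proposition follows. ∎

We can now prove the principal result.

**2.6 Theorem** (The price of a better constant) Let $\rho$ be a $k$-product residual with gauge $\omega$ on the symmetric positive semidefinite matrices. For almost every pair $(M,q)$ with $M$ symmetric positive definite, if the solution $\bar x$ has at least $k+2$ positive components, then (2.6) holds.

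**Proof** Fix $B$ with $m:=|B|\ge k+2$. For an arbitrary $Z$ and a symmetric positive definite $S$, let

$$M(G):=\begin{bmatrix}G&GZ\\ Z^TG&Z^TGZ+S\end{bmatrix}=\begin{bmatrix}0&0\\0&S\end{bmatrix}+\begin{bmatrix}I\\Z^T\end{bmatrix}G\,[\,I\ \ Z\,].$$

Proposition 2.5 applies with $l=1$. For positive definite $G$ and $S$, the map $(G,Z,S)\mapsto M$ is a diffeomorphism onto the symmetric positive definite matrices. By Fubini's theorem, almost every $(M,y,z)$ therefore admits a $p$ with $(M,y,z,p)\notin\mathcal E_B$.

For fixed $M$, the map $(y,z)\mapsto\bar q$ is linear and invertible. It takes the positive orthant onto the set of $q$ whose solution is nondegenerate with support $B$. There are finitely many $B$, and almost every $q$ is generic, so the theorem follows. ∎

The same argument applies to pairs of dual linear programs, which are nondegenerate whenever they are solvable.

**2.7 Theorem** (Linear programs) Let $\rho$ be a $k$-product residual with gauge $\omega$ on the matrices

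$$M=\begin{bmatrix}0&-A^T\\A&0\end{bmatrix},$$

where $A$ has fixed dimensions. For almost every $(A,q)$, the conclusion (2.6) holds at any solution with at least $4k+6$ positive components.

**Proof** We may assume that $q$ is generic. The support $B$ of a solution consists of a set $J_1$ of rows and a set $J_2$ of columns of $A$. By Lemma 2.4, $A_{J_1J_2}$ is square and nonsingular. Its order is $m=|B|/2\ge2k+3$.

Fix such a $B$, the entries of $A$ outside this submatrix, and a nonsingular matrix $P$. Define $M(G)$ by setting $A_{J_1J_2}=PG$. Proposition 2.5 applies with $l=2$.

Integrating over $P$ shows that $(M(G),y,z,p)\notin\mathcal E_B$ for almost every $(P,G,y,z,p)$. Choose a positive definite $G$ for which this holds for almost every $(P,y,z,p)$. Since $P\mapsto PG$ is linear and invertible, it holds for almost every $(A_{J_1J_2},y,z,p)$. Now integrate over the remaining entries of $A$ and change variables from $(y,z)$ to $q$ as before. ∎

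**2.8 Remark** For $\omega=1$, Theorem 2.6 says that a residual whose constant is independent of $q$ does not even tend to zero at the solutions in question. For $\omega(t)=t^{1/2}$, it says that a constant of order $\sigma^{-1/2}$ brings back a square root. Whenever $\omega(t)/t\to\infty$ as $t\to0$, the residual is not $O(\operatorname{dist})$. For every gauge, the residual $\rho_\omega$ of Proposition 2.2 attains the order in (2.6) using the complementarity gap and no extra products.

The next result shows that $k+2$ cannot be lowered in Theorem 2.6.

**2.9 Proposition** (Solutions with small support) For each $k\ge0$ there is a $k$-product residual with the following properties.

(i) $\operatorname{dist}(x)\le C(M)\rho(M,q,x)$ for all solvable problems and all $x$.

(ii) $\rho=O(\operatorname{dist})$ near any nondegenerate solution whose support $B$ has at most $k+1$ elements and for which $M_{BB}$ is nonsingular.

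**Proof** Put $B:=\{i\mid x_i>w_i\}$ and $\tau:=\min_i\max(x_i,w_i)$. Note that $r=\|(x_N,w_B)\|$. Return $\beta$ if $|B|>k+1$ or $\tau\le0$.

Otherwise let $i_0$ be the first index in $B$, and request $Me_i$ for the other $i\in B$. Let $H$ be the matrix $M_{BB}$ with its column $i_0$ replaced by the known vector

$$\frac1{x_{i_0}}\Big(w-q-\sum_{i\in B\setminus\{i_0\}}x_iMe_i\Big)_B=(Me_{i_0})_B+\frac{M_{BN}x_N}{x_{i_0}}.$$

Then $\|H-M_{BB}\|\le ar/\tau$. Return $\beta$ if $H$ is singular, and otherwise return

$$\rho:=\beta\min\{1,t\},\qquad t:=r\,(1+\|H^{-1}\|)/\tau.$$

If $B$ is empty, we take $\|H^{-1}\|=0$.

By (2.3), assertion (i) needs proof only when $t$ is defined and $t\le1/(4a^2)$. In that case $\|M_{BB}^{-1}\|\le2\|H^{-1}\|$. The point $\bar x:=(-M_{BB}^{-1}q_B,0)$ satisfies

$$x_B-\bar x_B=M_{BB}^{-1}(w_B-M_{BN}x_N),$$

and so $\|x-\bar x\|\le2at\tau\le\tau/(2a)$. It follows that $\bar x_B>0$ and $\bar w_N>0$, so $\bar x$ is a solution. Since $\tau\le a\beta$, we obtain $\operatorname{dist}(x)\le2a^2\rho$.

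As $x$ approaches a solution of the kind in (ii), the set $B$ equals its support, $\tau$ stays away from zero, and $H\to M_{BB}$. Since $r\le a\operatorname{dist}(x)$, assertion (ii) follows. ∎

We turn to the growth of the residual, and from now on allow constants to depend arbitrarily on both $M$ and $q$. For a solvable monotone problem, $d:=(M+M^T)\bar x+q$ and $q\bar x$ do not depend on the choice of $\bar x\in\bar X$ [8, Remark 2.4]. Moreover

$$xw=d(x-\bar x)+(x-\bar x)M(x-\bar x). \tag{2.9}$$

Taking $\bar x$ nearest to $x$ gives

$$s(x)\le C\big(\operatorname{dist}(x)+\operatorname{dist}(x)^2\big). \tag{2.10}$$

No valid function of $x$ and $w$ has a smaller order of growth.

**2.10 Theorem** (Quadratic growth is necessary) Let $n\ge2$. Let $\rho(x,w)\ge0$ be any function, not necessarily measurable, that is valid on the nondegenerate problems with symmetric positive semidefinite matrices. Then there are such a problem, a constant $c>0$ and points $x^j$ with

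$$\operatorname{dist}(x^j)\to\infty,\qquad \rho(x^j,w^j)\ge c\operatorname{dist}(x^j)^2.$$

**Proof** It suffices to treat $n=2$. For larger $n$, append equations $w_i=x_i+1$ and set the new variables $x_i$ to zero.

For $\theta,\eta\in[1,2]$, let $b_\theta:=(1,-\theta)$ and consider the problems

$$\mathrm P_\theta:\ M=b_\theta b_\theta^T,\ \ q=0;\qquad\qquad \mathrm Q_\eta:\ M=2b_\eta b_\eta^T,\ \ q=e.$$

The solution set of $\mathrm P_\theta$ is the ray through $(\theta,1)$, and that of $\mathrm Q_\eta$ is $\{0\}$. Both problems are nondegenerate.

For $\theta\ne\eta$, define

$$u:=\frac{1+\eta}{\eta-\theta},\qquad x_2:=\frac{u(u+1)}{2(1+\eta)},\qquad x_1:=u+\theta x_2.$$

Then $b_\theta x=u$ and $2b_\eta x=u-1$. Since $ub_\theta=(u-1)b_\eta+e$, the two problems have the same vector $w$ at $x$, and hence the same residual.

We have $|u|\ge2$, so $x_2\ge u^2/12$. The distance of $x$ from the solution of $\mathrm Q_\eta$ is therefore at least $u^2/12$. Its distance from the solution set of $\mathrm P_\theta$ is at most $|u|$, because $(\theta x_2,x_2)$ is a solution. That distance is at least $|u|/3$, because $b_\theta x=u$.

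Since $[1,2]$ is uncountable, one positive integer $C$ is an error bound constant for infinitely many of the problems $\mathrm Q_\eta$. Choose such parameters $\eta_j$ converging to some $\theta$, with $\eta_j\ne\theta$. At the corresponding points, $|u_j|\to\infty$ and $\rho(x^j,w^j)\ge u_j^2/(12C)$. The assertion holds for $\mathrm P_\theta$. ∎

**2.11 Remark** In Theorem 2.10 it matters that $\rho$ sees only $x$ and $w$, as $r$, $s$ and $r+s$ do. With $v(x):=\|(-w,-x)_+\|$, the $0$-product residual

$$v+\min\{s,\ 1+|qx|+s^{1/2}\}$$

is equivalent to the distance on every nondegenerate monotone problem.

It is $O(\operatorname{dist})$ by (2.10) and the constancy of $q\bar x$. For the converse, fix $\bar x\in\bar X$ and put $\ell:=d(x-\bar x)=x\bar w+\bar xw$. Then $\ell\ge-Cv$, so the quadratic term in (2.9) is $O(s)$. The Cauchy-Schwarz inequality gives

$$\ell=q(x-\bar x)+\bar x(M+M^T)(x-\bar x)\le C'(1+|qx|+s^{1/2}).$$

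Now use (1.2) and the bound $\operatorname{dist}(x)\le\mu\,(v+\ell_+)$ of [8, Proposition 2.5].

Our last result shows that neither $q$ nor $n-2$ extra products are enough once the rows may be slightly rescaled. For $\kappa>0$, let $\mathcal M_\kappa$ consist of the matrices $DM$, where $M$ is monotone and $D$ is positive diagonal with $\|D-I\|\le\kappa$. Rescaling the rows back shows that a feasible problem with such a matrix is solvable.

**2.12 Theorem** (Row scaling) Let $n\ge2$, $0\le k\le n-2$ and $\kappa>0$. Let $\rho$ be a $k$-product residual that is valid on the nondegenerate problems with matrices in $\mathcal M_\kappa$. Then there is such a problem $(A,q)$ for which, with $j$ ranging over the positive integers,

$$\sup_j\operatorname{dist}(je)<\infty,\qquad \limsup_{j\to\infty}\frac{\rho(A,q,je)}{j}>0.$$

On the other hand, there is an $(n-1)$-product residual that is equivalent to the distance on every solvable problem.

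**Proof** Let $\Pi:=I-ee^T/n$ and $E:=\Pi+\varepsilon(I-\Pi)$, where $\varepsilon>0$ will be chosen below. Let $G$ have law $W(n,n)$ or $W(n,n-1)$, and let $\xi$ be an independent standard normal vector. Put

$$A:=EG\Pi,\qquad q:=EG(e+\Pi\xi),\qquad Y_j:=\rho(A,q,je)/j.$$

Since $Ae=0$, we have $w=q$ at $x=je$. Computing $q$ takes one product with $G$, and so does each product with $A$ or $A^T$. Hence $Y_j$ is computed with $k+1\le n-1$ products.

*The matrices.* Under either law, $G$ is almost surely positive definite on $e^\perp$. There is then a unique $h\in e^\perp$ with $\Pi G(e+h)=0$. Put $p:=e+\varepsilon h$. Since $Ep=\varepsilon(e+h)$, we have

$$A^Tp=0,\qquad pq=\varepsilon\,(e+h)G(e+h). \tag{2.11}$$

The matrix $\Pi A=\Pi G\Pi$ has rank $n-1$, so the range of $A$ is $p^\perp$.

Let $D:=\operatorname{diag}(p)$. Both $DA$ and its transpose annihilate $e$. As $\varepsilon\to0$, we have $D\to I$ and $DA\to\Pi G\Pi$, which is positive definite on $e^\perp$. Let $\Omega$ be the event that $p>0$, $\|D^{-1}-I\|\le\kappa$ and $DA$ is monotone. Its probability tends to one under both laws, and $A\in\mathcal M_\kappa$ on $\Omega$.

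Take $\eta'\le1/2$ from Lemma 2.3 with $m=n$ and $\eta=1/2$. Fix $\varepsilon$ so that $\Pr(\Omega)\ge1-\eta'/2$ under both laws.

*The nonsingular case.* Here $pq>0$ by (2.11). The positive vector $w=(pq/n)e$ satisfies $p(w-q)=0$, so $w=Ax+q$ for some $x$. Adding a multiple of $e$ makes $x$ nonnegative. Thus the problem is feasible, and it is solvable on $\Omega$.

Given $G$, the vector $q=EGe+A\xi$ has a density on a hyperplane that misses the origin. It is therefore almost surely generic, and Lemma 2.4 shows that the problem is nondegenerate almost surely on $\Omega$.

Every solution has $p\bar w=pq>0$. So some $\bar w_i$ is positive and the corresponding $\bar x_i$ is zero, which gives $\operatorname{dist}(je)\ge j$. By validity, $\inf_jY_j>0$ almost surely on $\Omega$. Consequently there is a $c>0$ such that $\Pr(Y_j<c)\le\eta'$ for all $j$.

*The singular case.* By Lemma 2.3, $\Pr(Y_j\ge c)\ge1/2$ for all $j$. Hence $Y_j\ge c$ infinitely often with probability at least $1/2$. Since $\Pr(\Omega)\ge3/4$, we can fix an outcome in $\Omega$ for which this happens.

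A nonzero null vector of $G$ is not in $e^\perp$, so by the uniqueness of $h$ it is a multiple of $e+h$. Then (2.11) gives $pq=0$, and $q=-Ay$ for some $y$. For large $j$, the point $y+je$ is positive and has $w=0$, so it is a nondegenerate solution. Thus $\operatorname{dist}(je)\le\|y\|$ for large $j$. This proves the first assertion.

*The case of $n-1$ products.* If $x\ne0$, extend $x$ to a basis by $n-1$ coordinate vectors and request their images. Together with $w-q$, these determine the matrix. The procedure can then return $\operatorname{dist}(x)$, or $0$ if the problem is unsolvable. This is a semialgebraic, and hence Borel, function of the data. At the single point $x=0$ it returns $\|(-q)_+\|$, which vanishes exactly when $0$ is a solution. ∎
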